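# When More BFGS Steps Hurt: The Sharp Initial Sample Size of Adaptive Sample Size Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sample size quasi-Newton method (AdaQN) of Jin and Mokhtari inverts one Hessian, computed from $m_0$ samples. It then repeatedly doubles the training set and takes three unit BFGS steps after each doubling. We ask whether more steps can compensate for a smaller initial sample, and show that they cannot. For losses with condition number $\kappa$ in dimension $d$, the required $m_0$ is of order $\kappa\log d$, for any number of steps per phase, as long as the total is at most $d^{1-\varepsilon}$. Sufficiency improves the known bound by a factor of at least $\kappa$. Below the threshold, the error can grow as a power of the dataset size, with an exponent proportional to the number of steps. The cause is a general inequality for unit-step BFGS on quadratics: if the preconditioned Hessian has eigenvalues at most $M$, then the roots of the residual polynomial have geometric mean at most $(2M^2)^{1/3}$. As a consequence, AdaQN also fails on Gaussian least squares with $m_0=1.2d$. For other methods built on the same sampled Hessian, we show that the best trade-off with $t$ gradient evaluations per doubling is $m_0t^2\asymp\kappa\log d$.

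## 1 Introduction

An empirical risk minimization (ERM) problem needs to be solved only to its statistical accuracy. Adaptive sample size methods take advantage of this by solving a sequence of nested ERM problems of geometrically growing size, each started from the solution of the previous one. Ada Newton [14] takes Newton steps on these problems. AdaQN, due to Jin and Mokhtari [9], is cheaper. It computes and inverts only the Hessian of the first $m_0$ samples, and it uses that inverse to initialize three unit BFGS steps in every later phase.

All the second-order cost of AdaQN is therefore governed by $m_0$. The analysis in [9] requires $m_0=\Omega(\max\{d,\kappa^2s\log d\})$, where $s\in[1,d]$ compares the Frobenius and operator norms of the Hessian sampling error. Its authors observe that smaller values work in their experiments, and they leave open whether hard instances exist.

There is reason to expect that $m_0$ can be traded against the number of steps. BFGS corrects its matrix as it runs, and on a strongly convex quadratic it converges superlinearly with unit steps from every positive definite initial matrix. This suggests a question which, to our knowledge, has not been considered: *can a few more BFGS steps per phase compensate for an initial sample that is too small?*

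Existing theory does not answer this question. A small sample misses some directions of high curvature, so its inverse Hessian is much too large in those directions. Explicit unit-step rates assume that the initial matrix is close to the true inverse Hessian [10], or lies below it [18]. Recent global rates and lower bounds use a line search [4, 11], and the divergence examples in [13] are nonconvex. Closest to our setting are Powell's study of unit steps on two-dimensional quadratics [17], and the work of Stoer [19] and Griewank [6] in Hilbert space, where local convergence may be only linear.

In this paper we show that additional steps can make the error exponentially larger. The main tool is Proposition 2, which says that unit-step BFGS cannot place enough roots of its residual polynomial near the top of the spectrum. The error may then grow exponentially for $d-1$ steps, and forever in Hilbert space. Theorem 2 turns this into a statistical lower bound that holds for every method of choosing the initial point. Theorem 1 gives the matching upper bound, and Theorem 3 identifies the trade-off available to other methods. Table 1 summarizes these results. Theorem 4 shows that the instability also occurs for Gaussian data, with explicit constants.

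| Method | Steps per doubling | Sufficient $m_0$ | Necessary $m_0$ |
|---|---|---|---|
| AdaQN, analysis of [9] | $3$ | $\max\{d,\kappa^2s\log d\}$ | not known |
| AdaQN, this paper | $t$ | $\kappa\log d$ (Theorem 1) | $\kappa\log d$ (Theorem 2) |
| Best span method, quadratic losses | $t\lesssim\sqrt\kappa$ | $\kappa\log d/t^2$ [8] | $\kappa\log d/t^2$ (Theorem 3) |

*Table 1: Initial sample sizes, up to constants. The lower bounds assume at most $d^{1-\varepsilon}$ steps in total and a dataset of at least polynomial size in $d$ and $\kappa$.*

The last row is related to statistical preconditioning. Zhang and Xiao [22] and Hendrikx et al. [8] precondition with a shifted sample Hessian, and the upper bound in that row is theirs. Lower bounds of square-root type, based on Nesterov's chain function, were proved for distributed methods by Arjevani and Shamir [1] and by Lee et al. [23]. Theorem 3 adapts that construction and shows that the factor $\log d$ is necessary too. Theorem 1 combines two standard tools, the matrix Chernoff inequality and bounded deterioration [3, 6]. The main new ingredients of this paper are Proposition 2 and its use in Theorems 2 and 4.

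## 2 Problem formulation

Let $z_1,z_2,\dots$ be independent samples from one distribution, and let $f(w;z)$ be a loss with $w\in\mathbb R^d$. The expected and empirical risks are
$$R(w)=\mathbb E f(w;z),\qquad R_n(w)=\frac1n\sum_{l=1}^nf(w;z_l),$$
with minimizers $w^*$ and $w_n^*$. We work under the hypotheses of [9].

**Assumption 1.** For all $w$ and $z$, we have $\mu I\preceq\nabla^2f(w;z)\preceq LI$, where $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2.** For all $z$, the function $f(\cdot\,;z)$ is self-concordant.

**Assumption 3.** The variable $G_n=R_n(w^*)-R_n(w_n^*)\ge0$ satisfies $\mathbb E G_n\le V_n$, where $V_n=v/n$.

We call $V_n$ the statistical accuracy. Assumption 3 follows from the condition $\mathbb E|R_n(w_n^*)-R(w^*)|\le V_n$ of [9], where $v$ is treated as a constant. The two conditions coincide after subtracting $f(w^*;z)$ from the loss, which changes no gradient. Quadratic losses always satisfy Assumption 2.

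**Notation.** We write $\|x\|_S^2=x^\top Sx$, and $\|\cdot\|$ is the Euclidean or operator norm. The sample sizes are $n_j=2^jm_0$, and the full dataset has $N=n_J$ samples, where $J\ge1$. The shortage of initial samples is measured by
$$\Lambda=\min\Big\{\kappa,\ \frac{\kappa\log d}{m_0}\Big\}.$$
An *initialization rule* is any measurable, possibly randomized, map from the first $m_0$ loss functions to a point $w_{m_0}$. Exact minimization of $R_{m_0}$ is one example.

## 3 Algorithm

**BFGS with unit steps.** Given a strongly convex function $F$, a point $x_0$ and a matrix $H_0\succ0$, the method computes
$$s_k=-H_k\nabla F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=\nabla F(x_{k+1})-\nabla F(x_k),$$
$$H_{k+1}=\Big(I-\frac{s_ky_k^\top}{s_k^\top y_k}\Big)H_k\Big(I-\frac{y_ks_k^\top}{s_k^\top y_k}\Big)+\frac{s_ks_k^\top}{s_k^\top y_k}.\tag{1}$$
If it reaches the minimizer, it stays there. The iteration commutes with affine changes of variables.

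### 3.1 AdaQN with $t$ steps per phase

> **Algorithm 1** (AdaQN [9])
>
> **Input:** a point $w_{m_0}$ and the matrix $H=\nabla^2R_{m_0}(w_{m_0})^{-1}$.
>
> **For** $j=1,\dots,J$: run $t$ steps of (1) on $R_{n_j}$, from $x_0=w_{n_{j-1}}$ and $H_0=H$. Set $w_{n_j}=x_t$.

The total number of steps is $T=tJ$. The choice made in [9] is $t=3$.

### 3.2 Span methods

For quadratic losses we also consider a larger class of methods. A *span method* makes $T$ queries $\nabla R_n(w)$, choosing $n\le N$ and $w$ adaptively. Let $\mathcal W_k$ be the smallest subspace that is invariant under $\nabla^2R_{m_0}$ and contains $\nabla R_{m_0}(0)$ and the first $k$ answers. Query $k+1$ must be made at a point of $\mathcal W_k$, and the output must lie in $\mathcal W_T$.

This class contains AdaQN started at $w_{m_0}^*$. It also allows DFP, SR1 and limited-memory updates, arbitrary step sizes, momentum, shifts of the sampled Hessian, and memory across phases.

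## 4 Convergence analysis

We first study a single phase. If the initial matrix is accurate in operator norm, BFGS contracts at a rate independent of the dimension. No Frobenius norm condition is needed. All proofs are in the appendix.

**Proposition 1.** *Let $F$ be an average of losses satisfying Assumptions 1–2. Let $x^\circ$ be its minimizer and $S=\nabla^2F(x^\circ)$. Suppose that, for some $\eta\le1/200$,*
$$\sqrt\kappa\,\|x_0-x^\circ\|_S\le\eta,\qquad\|S^{1/2}H_0S^{1/2}-I\|\le\eta.$$
*Then $\|x_{k+1}-x^\circ\|_S\le100\eta\,\|x_k-x^\circ\|_S$ for all $k\ge0$.*

The next proposition applies to an arbitrary initial matrix and an arbitrary starting point.

**Proposition 2.** *Let $F(x)=\frac12\|x-x^\circ\|_A^2$ with $A\succ0$. Suppose that the eigenvalues of $H_0A$ are at most $M$, where $M\ge2$. Then for every $t\ge1$,*
$$x_t-x^\circ=p(H_0A)(x_0-x^\circ),$$
*where $p$ is a real polynomial of degree $t$ with $p(0)=1$ whose leading coefficient has modulus at least $(2M^2)^{-t/3}$.*

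Equivalently, the moduli of the roots of $p$ have geometric mean at most $(2M^2)^{1/3}$. A polynomial with $p(0)=1$ can be bounded by one on an interval of length $\ell$ only if this mean is at least $\ell/4$. A spectrum of width much larger than $M^{2/3}$ therefore cannot be damped, as the first part of the next result makes explicit.

**Proposition 3.** *(i) Let $A$ be diagonal, with the $d$ Chebyshev nodes of $[1,\kappa]$ as its entries, where $\kappa>1$. Take $H_0=\gamma I$ with $\gamma\kappa\ge2$, and $x_0-x^\circ=A^{-1/2}\mathbf 1$. Then*
$$F(x_k)\ge\Big(\frac{\gamma(\kappa-1)^3}{128\kappa^2}\Big)^{2k/3}F(x_0)\qquad(1\le k<d).$$
*(ii) In the setting of Proposition 2, we always have $F(x_k)\le M^{k+1}F(x_0)$. If the eigenvalues of $H_0A$ are also at least $1/M$, then $F(x_k)\le(dM^6/k)^kF(x_0)$.*

For example, a quadratic with condition number at most $2$ gives growth $(\gamma/512)^{2k/3}$. The last bound in (ii) is the classical superlinear estimate. Part (i) shows that it can be preceded by exponential growth lasting $d-1$ steps. The proof of (i) also applies to a multiplication operator on $L^2$ of the arcsine law, and there the growth continues for all $k$.

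We now turn to the full algorithm, starting with sufficiency.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\mathbb E[R_{m_0}(w_{m_0})-R_{m_0}(w_{m_0}^*)]\le V_{m_0}$. Let $\delta\in(0,1)$ and*
$$m_0\ge C\kappa\Big(\log\frac{2d}{\delta}+\frac v\delta\Big),$$
*where $C$ is a sufficiently large absolute constant. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every $t\ge1$ and every $n=n_j$ with $j\ge1$,*
$$\mathbb E\big[(R_n(w_n)-R_n(w_n^*))\,\mathbf 1_{\mathcal E}\big]\le2^{-t}V_n.$$

For constant $v$ and $\delta$, the requirement is $m_0\gtrsim\kappa\log d$. Compared with [9], the term $d$, the parameter $s$ and one factor of $\kappa$ have disappeared. The exceptional event is needed in our argument because local convergence requires its hypotheses to hold for the realized sample; in [9] they are verified in expectation.

Our main result is that this order cannot be lowered by increasing $t$.

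**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $d_0$ and $C_\varepsilon$ with the following property. Let $d\ge d_0$, $\kappa\ge2$, $m_0\le\kappa\log d$ and $1\le T\le d^{1-\varepsilon}$. For every initialization rule, there is a quadratic problem satisfying Assumptions 1–3 with $\mu=v=1$ on which, with probability at least $1-3/d$, AdaQN satisfies*
$$R_N(w_N)-R_N(w_N^*)\ge\frac{(10^{-9}\varepsilon^3\Lambda)^{2T/3}}{512\,d\Lambda^2}\,V_N.\tag{2}$$
*If in addition $\kappa\ge C_\varepsilon$, $m_0\le\kappa\log d/C_\varepsilon$ and $N\ge m_0d^\varepsilon$, then (2) implies*
$$R_N(w_N)-R_N(w_N^*)\ge\Big(\frac N{m_0}\Big)^{\frac t4\log_2\Lambda}V_N.\tag{3}$$

The effect of $t$ thus reverses at $m_0\asymp\kappa\log d$. Above this threshold the error decays exponentially in $t$. Below it, the worst-case error grows exponentially in $t$, and the growth compounds over the phases.

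**Remark 1.** Some restriction on $t$ is necessary. For quadratic losses, Proposition 3(ii) applies with $M=\kappa$. If $t\ge10d\kappa^6$, every phase therefore reduces its optimization error by a factor $10^{-t}$, whatever $m_0$ is. For fixed $\kappa$ and $N$ polynomial in $d$, extra steps begin to replace initial samples only at $t=d^{1-o(1)}$.

A line search or a different update might avoid the instability. The next theorem limits what any such change can gain.

**Theorem 3.** *Let $\varepsilon,d,\kappa,m_0,T$ be as in the first part of Theorem 2, with $T$ now counting queries. There is a quadratic problem satisfying Assumptions 1–3 with $\mu=v=1$ on which, with probability at least $1-1/d$, the output $w$ of every span method satisfies*
$$R_N(w)-R_N(w_N^*)\ge\frac{\varepsilon\Lambda}{8\kappa d}\exp\Big(-\frac{23(T+1)}{\sqrt{\varepsilon\Lambda}}\Big).$$

For $N\ge(\kappa d)^2$, reaching accuracy $V_N$ therefore takes $T=\Omega_\varepsilon(\sqrt\Lambda\log N)$ queries. When $m_0\ge\log d$, this says that $t$ queries per doubling require $m_0t^2\gtrsim\kappa\log d$.

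**Remark 2.** The preconditioner of [22, 8] attains this order. Put $\gamma=CL\log d/m_0$. If $\gamma\le L$, apply Lemma 2 below to the matrices $\nabla^2f+\gamma I$. With high probability, $\nabla^2R_{m_0}+\gamma I$ and $\nabla^2R_N+\gamma I$ both lie between $1/2$ and $3/2$ times their common mean. The first matrix then preconditions $R_N$ to condition number at most $9(1+\gamma/\mu)=O(\Lambda)$. If $\gamma>L$, then $\kappa=O(\Lambda)$ and no preconditioner is needed. In both cases, conjugate gradients started at $w_{m_0}^*$ need $O(\sqrt\Lambda\log(\kappa N))$ queries.

## 5 Gaussian least squares

The instance in Theorem 2 is built to expose the factor $\log d$, and its constants are poor. Here we show that the same instability occurs in a standard model. Let
$$f(w;z)=\tfrac12(\varphi^\top w-y)^2,\qquad\varphi\sim\mathcal N(0,\Sigma),\qquad y=\varphi^\top w^*+\xi,$$
where $\Sigma\succ0$ and $\xi\sim\mathcal N(0,1)$ is independent of $\varphi$. The individual losses do not satisfy Assumption 1. However, AdaQN is well defined when $m_0\ge d$, and $\mathbb E G_N=d/(2N)=:V_N$. Define
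$$\Gamma(r)=\frac{r^3}{2(1-r)^2(1+r)^6}.$$

**Theorem 4.** *Let $d\to\infty$ with $d/m_0\to r^2$ and $N/d\to\infty$, where $1/2\le r<1$. There is a constant $c_r>0$ such that, for all fixed integers $t,K\ge1$ and any initialization rule,*
$$R_N(w_N)-R_N(w_N^*)\ge c_r\big(2\,\Gamma(r)^{2t/3}\big)^KV_N$$
*with probability tending to one.*

The function $\Gamma$ is increasing, and $\Gamma(\sqrt{5/6})>1.02$. Since $K$ is arbitrary, the error divided by $V_N$ tends to infinity in probability for every fixed $t$ whenever $1<\lim m_0/d\le1.2$. At $m_0=1.1d$ we have $\Gamma^{2/3}>2.3$, so each additional step more than doubles the guaranteed growth per phase.

The sampled Hessian is nevertheless a useful preconditioner in this range. Lacotte and Pilanci [12] show that heavy-ball steps with a Gaussian sketch of the same size converge at the asymptotic rate $d/m_0<1$.

## 6 Discussion and future work

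The initial sample size required by AdaQN is of order $\kappa\log d$, and the BFGS updates do not change this order. Above the threshold, even $t=1$ suffices, in which case the updated matrix is never used. Below it, any number of steps up to $d^{1-\varepsilon}$ can increase the error. To trade Hessian samples for gradient evaluations, one must change the iteration. For quadratic losses, the best trade-off among span methods is $m_0t^2\asymp\kappa\log d$.

Several questions remain open. Proposition 3 places the worst-case growth of $\|x_k-x^\circ\|_A$ per step between the orders $M^{1/3}$ and $M^{1/2}$, and we have not determined the exponent. We also do not know the smallest $M$ at which instability begins, or the threshold for $m_0$ in short runs with $T=o(\log d)$. Finally, Theorem 3 covers DFP, but our divergence results are proved only for BFGS.

## Appendix

## A Proof of propositions and theorems

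We begin with four lemmas. The first two are known.

**Lemma 1.** *Let $q$ be a real monic polynomial of degree $k\ge1$.*

*(i) For $r>0$, the set $\{x\in\mathbb R:|q(x)|\le r^k\}$ has length at most $4r$.*

*(ii) On an interval of length $\ell$, let $\nu$ be the arcsine law, the semicircle law, or the uniform law on $d>k$ Chebyshev nodes. Then $\int q^2\,d\nu\ge(\ell/4)^{2k}$.*

*Proof.* Part (i) is due to Pólya [16]. In (ii), the minimum is attained by the monic orthogonal polynomial of $\nu$, which is a rescaled Chebyshev polynomial. Its squared norm is $(\ell/4)^{2k}$ for the semicircle law and twice that for the other two laws. ∎

**Lemma 2** (Matrix Chernoff inequality [20, Theorem 5.1.1]). *Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $0\preceq X_l\preceq\kappa I$ and $\mathbb EX_l=I$. For $\eta\in(0,1)$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_lX_l-I\Big\|>\eta\Big)\le2d\,e^{-\eta^2n/(3\kappa)}.$$

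BFGS chooses its polynomials after seeing the data, and the next lemma handles this dependence. Its proof is the ghost-sample argument for $\varepsilon$-nets [7].

**Lemma 3.** *Let $g_1,\dots,g_D$ be independent random real polynomials of degree at most $r$ on $\mathbb R^k$, where $D\ge\max\{k,32\}$. Let $\Theta\subset\mathbb R^k$ be semialgebraic, and suppose that $\mathbb P(g_i(c)>0)\ge1/4$ for all $i$ and all $c\in\Theta$. Then*
$$\mathbb P\big(\exists c\in\Theta:\ g_i(c)\le0\text{ for all }i\big)\le2\,(16erD/k)^k\,2^{-D/8}.$$

*Proof.* Let $g_i'$ be independent copies of the $g_i$. For fixed $c\in\Theta$, at least $D/8$ of the values $g_i'(c)$ are positive with probability at least $1-e^{-D/32}\ge1/2$. The probability in the lemma is therefore at most $2\mathbb P(\mathcal B)$, where $\mathcal B$ is the event that some $c$ makes every $g_i(c)$ nonpositive and at least $D/8$ of the $g_i'(c)$ positive.

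Exchange $g_i$ and $g_i'$ according to independent fair coins, which preserves the joint law. Condition on the $2D$ polynomials. By Warren's theorem [21], in the form given in [5], $m\ge k$ polynomials of degree at most $r$ in $k$ variables have at most $(8erm/k)^k$ sign patterns. A given pattern can witness $\mathcal B$ only if at least $D/8$ pairs have exactly one positive member, and the coins put each such member in the primed position. This has probability at most $2^{-D/8}$. A union bound finishes the proof. ∎

For the last lemma, put $\beta=\varepsilon\Lambda/(4\kappa)\le1/4$. Let $b_1,b_2,\dots$ be independent Bernoulli$(\beta)$ variables, and let $\bar b_n$ be the mean of the first $n$. Call the sequence *hidden* if
$$\bar b_{m_0}=0\qquad\text{and}\qquad\bar b_{n_j}\ge\beta/4\quad\text{for all }j\ge1.$$
For $\kappa\ge2$, a hidden sequence satisfies
$$(\kappa-1)\,\bar b_{n_j}\ge\varepsilon\Lambda/32\qquad(j\ge1).\tag{4}$$

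**Lemma 4.** *If $d\ge d_0(\varepsilon)$, the sequence is hidden with probability at least $\frac\varepsilon8d^{-\varepsilon/2}$. Moreover, $\mathbb P(\sup_{j\ge1}\bar b_{n_j}>3\Lambda/\kappa)\le d^{-2}$.*

*Proof.* We have $\mathbb P(\bar b_{m_0}=0)\ge e^{-2\beta m_0}\ge d^{-\varepsilon/2}$. Given this event, the sequence is hidden provided that, for every $j\ge1$, the mean of $b_{m_0+1},\dots,b_{n_j}$ is at least $\beta/2$.

Suppose first that $m_0\le\log d$. Then $\Lambda=\kappa$ and $\beta=\varepsilon/4$, and the second claim is trivial. The running means of $1-b_l$, for $l>m_0$, form a nonnegative reverse martingale. By the maximal inequality, they all stay at most $1-\beta/2$ with probability at least $1-\frac{1-\beta}{1-\beta/2}\ge\varepsilon/8$.

Suppose next that $m_0>\log d$, so that $\beta m_0=\frac\varepsilon4\log d$. By the Chernoff bound, the proviso fails with probability at most $\sum_{j\ge1}e^{-n_j\beta/16}$, which is at most $1/2$ for large $d$. For the second claim, recall that a binomial variable exceeds $u$ with probability at most $2^{-u}$ whenever $u$ is at least six times its mean. Take $u=3n_j\Lambda/\kappa=3\cdot2^j\log d$ and sum over $j\ge1$. ∎

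### A.1 Proof of Proposition 1

Suppose that $r=\sqrt L\|x-x'\|<1$. The local norm of $x-x'$ for each loss is at most $r$. Hence [15, Theorem 4.1.6] gives
$$(1-r)^2\,\nabla^2f(x';z)\preceq\nabla^2f(x;z)\preceq(1-r)^{-2}\,\nabla^2f(x';z).\tag{5}$$
These inequalities pass to averages of losses.

Put $r(x)=\sqrt\kappa\|x-x^\circ\|_S\ge\sqrt L\|x-x^\circ\|$ and $r_k=r(x_k)$. Change variables so that $S=I$ and $x^\circ=0$. By (5), $\|\nabla^2F(x)-I\|\le3r(x)$ whenever $r(x)\le1/10$. We prove by induction that
$$r_k\le2^{-k}\eta,\qquad\|H_k-I\|\le\eta+42\sum_{i<k}r_i\le85\eta.$$

Assume these bounds at step $k$, so that $\|H_k\|\le2$. We have $\nabla F(x_k)=Bx_k$ for an averaged Hessian $B$ with $\|B-I\|\le3r_k$. Thus
$$r_{k+1}\le\|I-H_kB\|\,r_k\le91\eta\,r_k\le r_k/2.$$
Let $u=s_k/\|s_k\|$ and $P=I-uu^\top$. Then $y_k/\|s_k\|=u+e$ with $\|e\|\le3r_k\le1/2$, and
$$\frac{s_ky_k^\top}{s_k^\top y_k}=uu^\top+\frac{u(Pe)^\top}{1+u^\top e},\qquad\frac{s_ks_k^\top}{s_k^\top y_k}=\frac{uu^\top}{1+u^\top e}.$$
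Both matrices are within $2\|e\|$ of $uu^\top$. Substituting in (1) gives
$$\|H_{k+1}-I-P(H_k-I)P\|\le2\big(4\|e\|+4\|e\|^2\big)+2\|e\|\le42r_k.$$
This completes the induction, and the bound $r_{k+1}\le91\eta\,r_k$ proves the claim. ∎

### A.2 Proof of Proposition 2

Change variables so that $A=I$ and $x^\circ=0$. We may assume that $x_0,\dots,x_{t-1}$ are nonzero. Otherwise, let $k<t$ be the first index with $x_k=0$, and multiply the polynomial for $k$ steps by $(1-\lambda)^{t-k}$.

Put $u_k=s_k/\|s_k\|$ and $P_k=I-u_ku_k^\top$. Since $y_k=s_k$, the update (1) reads
$$H_{k+1}=P_kH_kP_k+u_ku_k^\top.\tag{6}$$
Hence $0\prec H_k\preceq MI$ for all $k$. Define
$$\alpha_k=u_k^\top H_k^{-1}u_k\ge1/M.$$
This is the step size that an exact line search would choose. From $x_k=-H_k^{-1}s_k$ we obtain
$$u_ku_k^\top x_{k+1}=(1-\alpha_k)s_k,\qquad P_kx_{k+1}=P_kx_k=x_k+\alpha_ks_k.$$
We also have $P_kH_kx_k=-P_ks_k=0$. Therefore (6) gives
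$$s_{k+1}=-(1-\alpha_k)s_k-\alpha_kP_kH_ks_k.\tag{7}$$

*The leading coefficient.* By (7), $H_ks_k\in\operatorname{span}\{s_k,s_{k+1}\}$. By (6), the range of $H_{k+1}-H_k$ lies in $\operatorname{span}\{s_k,H_ks_k\}$. So the range of $H_k-H_0$ lies in $\operatorname{span}\{s_0,\dots,s_k\}$, and (7) implies
$$s_{k+1}\in-\alpha_kH_0s_k+\operatorname{span}\{s_0,\dots,s_k\}.$$
By induction, $s_k=q_k(H_0)s_0$ for a real polynomial $q_k$ of degree $k$ with leading coefficient $(-1)^k\alpha_0\cdots\alpha_{k-1}$. Since $s_0=-H_0x_0$, we have $x_t=p(H_0)x_0$ with
$$p(\lambda)=1-\lambda\sum_{k<t}q_k(\lambda).$$
The leading coefficient of $p$ has modulus $\alpha_0\cdots\alpha_{t-2}$. For $t=1$ this is an empty product, and we are done.

*Consecutive values of $\alpha_k$.* We claim that
$$\alpha_k^2\,\alpha_{k+1}\ge\frac1{2M^2}.\tag{8}$$
If $\alpha_k>1/2$, the left side is at least $1/(4M)\ge1/(2M^2)$.

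Suppose that $\alpha_k\le1/2$. By (6), $u_k$ is an eigenvector of $H_{k+1}$ with eigenvalue one, so $H_{k+1}^{-1}\succeq u_ku_k^\top$. Also
$$\|P_kH_ku_k\|=\|P_k(H_k-\tfrac M2I)u_k\|\le M/2.$$
The two terms in (7) are orthogonal. Hence
$$\alpha_{k+1}\ge(u_k^\top u_{k+1})^2=\frac{(1-\alpha_k)^2}{(1-\alpha_k)^2+\alpha_k^2\|P_kH_ku_k\|^2}\ge\frac1{1+\alpha_k^2M^2}\ge\frac1{2\alpha_k^2M^2},$$
where the last step uses $\alpha_kM\ge1$. This proves (8).

For $t\ge2$, it follows that
$$(\alpha_0\cdots\alpha_{t-2})^3=\alpha_0\,\alpha_{t-2}^2\prod_{k=0}^{t-3}\alpha_k^2\alpha_{k+1}\ge M^{-3}(2M^2)^{-(t-2)}\ge(2M^2)^{-t}.\qquad∎$$

### A.3 Proof of Proposition 3

In (i), $F(x_k)/F(x_0)$ is the mean of $p^2$ over the Chebyshev nodes of $[\gamma,\gamma\kappa]$. Apply Proposition 2 with $M=\gamma\kappa$ and Lemma 1(ii) with $\ell=\gamma(\kappa-1)$.

For (ii), use the coordinates of Section A.2 and put $E_k=I-H_k$. Then $x_{k+1}=E_kx_k$ and $E_{k+1}=P_kE_kP_k$, so $\|E_k\|\le M$. Since $P_kx_{k+1}=P_kx_k$, we get $\|x_{k+2}\|\le M\|x_k\|$. Together with $\|x_1\|\le M\|x_0\|$, this gives the first bound.

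If $H_0\succeq I/M$, then $H_k\succeq I/M$ for all $k$. From $x_{k+1}=-H_k^{-1}E_ks_k$ we obtain $\|x_{k+1}\|\le M^2\|E_ku_k\|\,\|x_k\|$. Moreover $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2$, so $\sum_k\|E_ku_k\|^2\le dM^2$. The second bound now follows from the inequality of arithmetic and geometric means. ∎

### A.4 Proof of Theorem 1

Let $A=\mathbb E\nabla^2f(w^*;z)$ and $g_j=R_{n_j}(w_{n_j})-R_{n_j}(w_{n_j}^*)$. Let $\eta>0$ be a small absolute constant, fixed below. Define $\mathcal E$ as the event that
$$\|A^{-1/2}\nabla^2R_{n_j}(w^*)A^{-1/2}-I\|\le\eta\quad\text{for all }j\ge0,\qquad\kappa\Big(g_0+\sum_{j\ge0}G_{n_j}\Big)\le\eta^2.$$
By Lemma 2 and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le\sum_{j\ge0}2d\,e^{-\eta^22^jm_0/(3\kappa)}+\frac{3\kappa v}{\eta^2m_0}\le\delta$$
when $C$ is large enough. On $\mathcal E$, we prove by induction on $j\ge1$ that
$$g_j\le10^{-t}\big(g_{j-1}+G_{n_{j-1}}+G_{n_j}\big),\qquad\kappa g_j\le\eta^2.\tag{9}$$

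Assume that $\kappa g_{j-1}\le\eta^2$, which holds for $j=1$. By strong convexity, the points $w_{m_0}$, $w_{n_{j-1}}$, $w_{n_{j-1}}^*$ and $w_{n_j}^*$ all lie in the ball $\sqrt L\|w-w^*\|\le3\eta$. By (5), every $\nabla^2R_{n_i}$ lies between $(1-O(\eta))A$ and $(1+O(\eta))A$ on this ball, with absolute implied constants.

With $S=\nabla^2R_{n_j}(w_{n_j}^*)$, it follows that $\|S^{1/2}HS^{1/2}-I\|=O(\eta)$. Taylor's theorem gives $\|w-w_{n_i}^*\|_A^2\le4(R_{n_i}(w)-R_{n_i}(w_{n_i}^*))$ on the ball. The triangle inequality through $w_{n_{j-1}}^*$ and $w^*$ then yields
$$\|w_{n_{j-1}}-w_{n_j}^*\|_S^2\le24\big(g_{j-1}+G_{n_{j-1}}+G_{n_j}\big)\le48\eta^2/\kappa.$$
Proposition 1 therefore applies with $C'\eta$ in place of $\eta$, for an absolute constant $C'$. Using (5) once more, we get
$$g_j\le\|w_{n_j}-w_{n_j}^*\|_S^2\le24\,(100C'\eta)^{2t}\big(g_{j-1}+G_{n_{j-1}}+G_{n_j}\big).$$
Choosing $\eta$ small enough proves both parts of (9).

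Finally, multiply the first part of (9) by $\mathbf 1_{\mathcal E}$ and take expectations. Since $V_{n_{j-1}}=2V_{n_j}$, induction gives
$$\mathbb E[g_j\mathbf 1_{\mathcal E}]\le5\cdot10^{-t}V_{n_j}\le2^{-t}V_{n_j}.\qquad∎$$

### A.5 Proof of Theorem 2

*The instance.* A sample is $z=(b,\xi)$. The vector $b\in\{0,1\}^d$ has independent Bernoulli$(\beta)$ entries, and $\xi\sim\mathcal N(0,I/d)$ is independent of $b$. For $\theta\in[0,1]^d$, define
$$f(w;z)=\frac12\sum_{i=1}^d\big(1+(\kappa-1)\theta_ib_i\big)w_i^2-\xi^\top w.$$
Assumptions 1–2 hold with $\mu=1$ and $L=\kappa$. We have $w^*=0$ and $G_n\le\frac12\|\bar\xi_n\|^2$, where $\bar\xi_n$ is the sample mean. So Assumption 3 holds with $v=1$.

We draw $\theta$ uniformly at random and prove (2) with probability at least $1-3/d$ over $\theta$, the data and the initialization. Some fixed $\theta$ then has the same property.

The Hessians $A_n=\nabla^2R_n$ are diagonal, and $H=A_{m_0}^{-1}\preceq I$. Call a coordinate hidden if its sequence of Bernoulli variables is hidden, and let $D$ be the number of hidden coordinates. By Lemma 4, the Chernoff bound and a union bound, with probability at least $1-2/d$ we have
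$$D\ge\tfrac\varepsilon{16}d^{1-\varepsilon/2},\qquad A_{n_j}\preceq MI\ \text{ for all }j\ge1\text{ and all }\theta,\qquad M:=4\Lambda.$$
Condition on Bernoulli variables for which these bounds hold. Condition also on the first $m_0$ noise vectors, on $\theta_i$ for the coordinates that are not hidden, and on the randomness of the initialization rule.

The first $m_0$ losses do not involve $\theta_i$ for hidden $i$, so $w_{m_0}$ is now fixed. The remaining randomness of a hidden coordinate consists of $\theta_i$ and its later noise entries. It is independent across hidden coordinates.

*Reduction to polynomials.* By Proposition 2, the errors $e_j=w_{n_j}-w_{n_j}^*$ satisfy
$$e_j=p_j(HA_{n_j})\big(e_{j-1}+w_{n_{j-1}}^*-w_{n_j}^*\big).\tag{10}$$
Each $p_j$ has degree $t$, constant term one, and leading coefficient of modulus at least $(2M^2)^{-t/3}$. Let $\Theta\subset\mathbb R^T$ be the set of coefficient vectors of all such tuples $(p_1,\dots,p_J)$. We will bound the solution of (10) from below simultaneously for all $c\in\Theta$.

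*One coordinate and fixed polynomials.* Fix $c\in\Theta$ and a hidden coordinate $i$. Then $H_{ii}=1$ and
$$h_j:=(A_{n_j})_{ii}=1+\theta_ia_j,$$
where the numbers $a_j\ge\varepsilon\Lambda/32$ are fixed by the conditioning; see (4). Let $S_j$ be the sum of the $i$th noise entries of the first $n_j$ samples. The $i$th entry of $w_{n_j}^*$ is $\omega_j=S_j/(n_jh_j)$. With $\Pi_j=\prod_{l=j}^Jp_l(h_l)$, the $i$th entry of $e_J$ in (10) equals
$$X_i(c)=\Pi_1\big((w_{m_0})_i-\omega_1\big)+\sum_{j=2}^J\Pi_j(\omega_{j-1}-\omega_j).$$

As a function of $\theta_i$, the product $\Pi_1$ is a polynomial of degree $T$. Its leading coefficient has modulus at least $\big((32\Lambda^2)^{-1/3}\,\varepsilon\Lambda/32\big)^T$. Lemma 1(i) with $r=1/8$ shows that, with probability at least $1/2$,
$$|\Pi_1|\ge\rho^T,\qquad\rho:=10^{-3}\varepsilon\Lambda^{1/3}.$$

Given $\theta_i$, the variable $X_i(c)$ is an affine function of the independent increments $S_j-S_{j-1}\sim\mathcal N(0,n_{j-1}/d)$, $1\le j\le J$. It is therefore Gaussian; let $\sigma^2$ be its variance. Adding one to each of $\omega_1,\dots,\omega_J$ changes $X_i(c)$ by $-\Pi_1$. The same operation changes the $j$th increment by at most $Mn_j$ in absolute value. By the Cauchy–Schwarz inequality,
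$$\Pi_1^2\le\sigma^2\sum_{j=1}^J\frac{d\,M^2n_j^2}{n_{j-1}}\le64\,d\Lambda^2N\,\sigma^2.$$
A Gaussian variable with any mean exceeds $\sigma/2$ in modulus with probability greater than $1/2$. Hence
$$\mathbb P\big(X_i(c)^2>\tau\big)\ge\frac14,\qquad\tau:=\frac{\rho^{2T}}{256\,d\Lambda^2N}.$$

*All polynomials at once.* For hidden $i$, the functions $c\mapsto X_i(c)^2-\tau$ are independent random polynomials of degree at most $2J\le2T$ in $T$ variables. Apply Lemma 3. Except with probability at most $2(32eD)^T2^{-D/8}$, every $c\in\Theta$ has a hidden coordinate with $X_i(c)^2>\tau$. Since $T\le d^{1-\varepsilon}$ and $\frac\varepsilon{16}d^{1-\varepsilon/2}\le D\le d$, this probability is at most $1/d$ for large $d$.

The conclusion applies in particular to the polynomials that AdaQN produces. As $A_N\succeq I$, the final optimization error is at least $\tau/2$. This is (2).

For (3), the additional hypotheses give $\Lambda\ge C_\varepsilon$ and $T\ge\varepsilon\log_2d$. If $C_\varepsilon$ and $d_0$ are large, then $\rho^2\ge\Lambda^{1/2}$ and $\Lambda^{T/4}\ge512\,d\Lambda^2$. The right side of (2) is then at least $\Lambda^{T/4}V_N$, which equals the right side of (3). ∎

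### A.6 Proof of Theorem 3

Let $k=T+1$, and choose $B=\lfloor d/k\rfloor\ge d^\varepsilon/4$ disjoint blocks $w^{(1)},\dots,w^{(B)}$ of $k$ coordinates each. With $\sigma=\sqrt{\beta/d}$, define the chain function
$$q(x)=\frac18\sum_{l=1}^k(x_l-x_{l-1})^2,\qquad x\in\mathbb R^k,\quad x_0:=\sigma.$$
A sample consists of $B$ independent Bernoulli$(\beta)$ variables, and its loss is
$$f(w;b)=\tfrac12\|w\|^2+(\kappa-1)\sum_{i=1}^Bb_i\,q(w^{(i)}).$$
Since $0\preceq\nabla^2q\preceq I$, Assumptions 1–2 hold.

For $a>0$, the minimizer of $\frac12\|x\|^2+aq(x)$ solves $x_{l-1}+x_{l+1}=(2+4/a)x_l$ for $1\le l\le k$, with $x_{k+1}=x_k$. Thus
$$x_l=\sigma\,\frac{\cosh((k+\frac12-l)\psi)}{\cosh((k+\frac12)\psi)},\qquad\cosh\psi=1+\frac2a.$$
Since $\psi\le2/\sqrt a$, we have
$$0<x_l\le\sigma,\qquad x_k\ge\sigma e^{-2k/\sqrt a}.\tag{11}$$
In particular $\|w^*\|^2\le d\sigma^2=\beta$. By optimality of $w^*$, the $i$th block of $\nabla f(w^*;b)$ is $(1-b_i/\beta)(w^*)^{(i)}$. Hence $\mathbb E\|\nabla f(w^*;b)\|^2\le1$. Since $G_n\le\frac12\|\nabla R_n(w^*)\|^2$, Assumption 3 holds with $v=1$.

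By Lemma 4, some block has a hidden sequence with probability at least $1-\exp(-\varepsilon d^{\varepsilon/2}/32)\ge1-1/d$. Fix such a block. Let $\mathcal Z_l$ be the subspace of vectors whose restriction to that block is supported on its first $l$ coordinates.

On this block, $\nabla^2R_{m_0}$ is the identity and $\nabla R_{m_0}(0)$ vanishes. So each $\mathcal Z_l$ is invariant under $\nabla^2R_{m_0}$ and contains $\nabla R_{m_0}(0)$. Every $\nabla R_n$ maps $\mathcal Z_l$ into $\mathcal Z_{l+1}$. By induction, $\mathcal W_l\subset\mathcal Z_l$.

The output therefore vanishes in the last coordinate of the block. By (4) and (11), that coordinate of $w_N^*$ is at least $\sigma\exp(-2k\sqrt{32/(\varepsilon\Lambda)})$. Strong convexity and $4\sqrt{32}<23$ give the result. ∎

### A.7 Proof of Theorem 4

By affine invariance we may take $\Sigma=I$. We examine only the last $K$ phases. Put $m=2^{-K}N$. For $0\le j\le K$, let $A_j$, $w_j^*$ and $e_j$ denote the Hessian, the minimizer and the error at sample size $2^jm$. All limits below are in probability.

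We use three standard facts about sample covariance matrices [2].

- Since $m/d\to\infty$, the matrices $A_j$ and $U=(\frac1m\sum_{m<l\le2m}\varphi_l\varphi_l^\top)^{1/2}$ are within $o(1)$ of $I$ in operator norm.
- We have $\|H\|\to h_+:=(1-r)^{-2}$.
- The spectral distribution of $H$ tends to the law $\nu$ of the reciprocal of a Marchenko–Pastur variable. With $h_-=(1+r)^{-2}$, its density on $[h_-,h_+]$ is proportional to $h^{-2}\sqrt{(h-h_-)(h_+-h)}$.

Condition on all the features, on the randomness of the initialization, and on all noise variables except those of samples $m+1,\dots,2m$. Then $e_0$ and $w_0^*$ are fixed. Moreover $\sum_{m<l\le2m}\xi_l\varphi_l=\sqrt m\,Ug$ with $g\sim\mathcal N(0,I)$. For $j\ge1$, the point $w_j^*$ is a fixed vector plus $2^{-j}m^{-1/2}A_j^{-1}Ug$.

For arbitrary polynomials $p_1,\dots,p_K$ of degree at most $t$ with $p_j(0)=1$, recursion (10) gives
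$$e_K=e'+m^{-1/2}Qg,$$
where neither the vector $e'$ nor the matrix $Q$ involves $g$. The vector $e'$ is affine in each $p_j$ separately. It therefore lies in a subspace of dimension at most $(t+1)^K$ that depends on neither $g$ nor the polynomials. Let $P$ be the orthogonal projection onto the complement of this subspace. Then $\|e_K\|^2\ge\|PQg\|^2/m$.

Replacing $U$ and all $A_j$ by $I$ turns $Q$ into $q_K(H)$, where
$$q_1=-p_1/2,\qquad q_j=p_j\,(q_{j-1}+2^{-j}).$$
Write $|p|$ for the sum of the absolute values of the coefficients of $p$. Since $|p_j|\ge1$, we have $\|Q-q_K(H)\|\le o(1)\prod_j|p_j|$, uniformly over the polynomials.

Next, $q_j(0)=-2^{-j}$, so adding $2^{-j}$ to $q_{j-1}$ only halves its constant term. By compactness, polynomials of bounded degree satisfy $|pq|\ge c|p||q|$. Hence $|q_K|\ge c_{t,K}\prod_j|p_j|$, and
$$\|Q-q_K(H)\|\le o(1)\,|q_K|.\tag{12}$$

For $0\le i,j\le tK$, the variable $d^{-1}g^\top H^iPH^jg$ has conditional mean $d^{-1}\operatorname{tr}H^{i+j}+O(1/d)$ and conditional variance $O(1/d)$. These variables therefore converge to the entries of the moment matrix of $\nu$, which is positive definite. Combine this with (12) and $\|g\|^2/d\to1$. With probability tending to one, simultaneously for all choices of the polynomials,
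$$\|e_K\|^2\ge\frac d{4m}\int q_K^2\,d\nu.$$

Now take the polynomials produced by AdaQN. Proposition 2 applies with $M=h_++o(1)$. So $q_K$ has degree $tK$ and leading coefficient of modulus at least $\frac14(2h_+^2)^{-tK/3}$. The law $\nu$ dominates a multiple $c_r'>0$ of the semicircle law on $[h_-,h_+]$, and $(h_+-h_-)/4=r/(1-r^2)^2$. Lemma 1(ii) gives
$$\int q_K^2\,d\nu\ge\frac{c_r'}{16}\Big(\frac{r^3}{2h_+^2(1-r^2)^6}\Big)^{2tK/3}=\frac{c_r'}{16}\,\Gamma(r)^{2tK/3}.$$
Finally, the optimization error is $\frac12\|e_K\|_{A_K}^2\ge\frac14\|e_K\|^2$, and $d/m=2^{K+1}V_N$. The theorem follows. ∎

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

[3] C. G. Broyden, J. E. Dennis and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.

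[4] L. Ding, Q. Jin, J. Yang and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[5] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[6] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* 24, 1987.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[8] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

[9] Q. Jin and A. Mokhtari. Exploiting local convergence of quasi-Newton methods globally: adaptive sample size approach. arXiv:2106.05445, 2021.

[10] Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Math. Program.* 200, 2023.

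[11] Q. Jin, R. Jiang and A. Mokhtari. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267, 2024.

[12] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. arXiv:2002.09488, 2020.

[13] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922, 2013.

[14] A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann and A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. *NeurIPS*, 2016.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*, 1928.

[17] M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Program.* 34, 1986.

[18] A. Rodomanov and Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.* 194, 2022.

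[19] J. Stoer. Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space. *Linear Algebra Appl.* 28, 1979.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[22] Y. Zhang and L. Xiao. DiSCO: distributed optimization for self-concordant empirical loss. *ICML*, 2015.

[23] J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *J. Mach. Learn. Res.* 18, 2017.
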